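\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Limits of Covariance-Adaptive Gains in\\ Gaussian Process Control of Lagrangian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Process (GP) controllers can keep a robot compliant by raising the feedback gains only in directions of large posterior variance. This article determines what such adaptation can guarantee if the model error lies in the confidence ellipsoid and the covariance may vary arbitrarily fast. We study the projector-based controller of Evangelisti, Della Santina and Hirche when the learned model is a constant inertia without potential or friction. With two or more joints, the convex envelope of the permitted variance-to-stiffness curve gives a lower bound on the worst ultimate position error of all symmetric gain laws. The bound is attained for isotropic inertia, and a modified feedforward approaches it for general bounded inertia. For a concave curve from $\underline k$ to $\bar k\ge2\underline k$ and a model error bound $\Delta$, it equals $\Delta/(2\sqrt{\underline k(\bar k-\underline k)})$. For isotropic inertia, three or more joints, and gains that are scalar functions of the covariance, a constant quadratic metric gives the exact worst-case exponential rate. In that setting, $9+4\sqrt5$ is the sharp ratio of largest to smallest gain beyond which increasing gain laws can be unstable at every damping level. Lagrangian GPs with finite-rank kernels reproduce these worst cases to any accuracy.
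\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earned} models allow a robot to track accurately with little feedback. This matters because feedback stiffens the robot and removes the compliance needed for safe interaction \cite{softrobots}. Gaussian Processes (GPs) also report where their prediction is unreliable, so that stiffness can be added only where it is needed.

Beckers, Kuli\'c and Hirche \cite{beckers} proved ultimate boundedness for gains driven by the variances of independent GPs, one per joint. Their radius depends on the gain law only through its lower and upper bounds. Evangelisti, Della Santina and Hirche \cite{source} use the full torque covariance of a Lagrangian GP (L-GP) \cite{lgp}, so that the principal axes of stiffness and damping turn with the confidence ellipsoid. They derive a convergence rate and a radius from a block quadratic metric. The radius is a scalar model error bound times a factor in which the gains enter through their lower bounds. Later guarantees for learned physical models, such as \cite{phs,latent}, are also sufficient conditions. None of these results says how much the adaptation can gain, or how much the metric loses.

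Variable gains have also been studied in impedance control. Kronander and Billard \cite{kronander} give a sufficient stability condition that involves the derivative of the stiffness, and Pollayil et al.\ \cite{pollayil} select stiffness and damping by optimization. For arbitrarily switched linear systems, a common quadratic Lyapunov function is not necessary for stability, even in the plane \cite{dayawansa}. Its existence has a dual characterization \cite{kamenetskiy}, and planar systems can be tested three at a time \cite{shorten}. Quadratic tests are known to become exact if uncertain parameters are replaced by time-varying operators \cite{meinsma}, which form a much larger class than memoryless gain matrices. To our knowledge, neither the best radius nor the exact rate of covariance-adaptive feedback has been determined.

\subsection{Contribution}

We assume that the model error lies in the confidence ellipsoid. As in \cite[Theorem~1]{source}, the derivative of the covariance is not restricted. Unless stated otherwise, the learned model is a constant inertia without potential or friction, a case that every guarantee for the system class of \cite{source} must cover. We obtain three results for $N$ joints.
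\begin{enumerate}
\item \emph{Radius.} Let $p(\sigma)$ be the stiffness permitted along a principal axis with variance $\sigma$. For $N\ge2$, no symmetric gain law guarantees a smaller ultimate position error than $\beta\max_\sigma\sqrt\sigma/\breve p(\sigma)$, where $\breve p$ is the convex envelope of $p$ and $\beta$ is the confidence scale. This value is attained for isotropic inertia. With a modified feedforward, it is approached for all Lagrangian models with uniformly bounded and positive inertia. For $N=1$, the optimum involves $p$ itself (Theorem~\ref{th:radius}).
\item \emph{Rate.} For isotropic inertia, $N\ge3$, and gains that are scalar functions of the covariance, the family of metrics in \cite{source} loses nothing. The worst case is an ellipsoid spinning at constant angular velocity. The statement fails for $N\le2$ (Theorem~\ref{th:rate}). The threshold $9+4\sqrt5$ follows (Corollary~\ref{co:ratio}).
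\item \emph{Coupling.} For $N\ge2$ and the gain law of \cite{source} with arbitrary matrix parameters, sufficiently strong adaptation is unstable in the worst case unless the stiffness and damping increments are proportional (Theorem~\ref{th:coupling}).
\end{enumerate}
Several ingredients are classical. The upper bound on the radius combines the sliding variable of Slotine and Li \cite{slotine} with the square completion used for nonlinear damping \cite{kkk}. The lower bound uses averaging under fast switching \cite{liberzon}. Instability caused by rotating anisotropic stiffness is familiar from mechanics, see \cite{kirillov}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:gp} shows that its periodic worst cases arise from L-GPs. The main results are in Section~\ref{sec:limits}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

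The norm $\|\cdot\|$ is Euclidean, $\succeq$ and $\succ$ denote the order of symmetric matrices, and $(a)_+=\max\{a,0\}$. For a scalar function $p$, the matrix $p(\Sigma)$ results from applying $p$ to the eigenvalues of $\Sigma$. The convex envelope $\breve p$ is the largest convex function below $p$ on its domain. A periodic linear system is called Floquet unstable if it has a Floquet multiplier of modulus greater than one.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamical System}

We consider the fully actuated systems of \cite{source},
\begin{equation}\label{eq:plant}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)+D(\dot q)\dot q=\tau,\qquad q\in\R^N .
\end{equation}
Here $M\succ0$, $D\succeq0$, $\dot M-2C$ is skew-symmetric, and $g$ is the gradient of a nonnegative potential that vanishes at the origin. The posterior mean $\hat\tau$ of an L-GP has the form \eqref{eq:plant} with estimates $\hat M,\hat C,\hat g,\hat D$, where $\dot{\hat M}-2\hat C$ is again skew-symmetric. We write $\Sigma$ for the posterior torque covariance and $w=\hat\tau-\tau$ for the model error.

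\begin{assumption}\label{as:error}
There are constants $\bar\sigma,\beta>0$ such that, along the motion,
\begin{equation}\label{eq:admissible}
0\preceq\Sigma\preceq\bar\sigma I,\qquad ww\T\preceq\beta^2\Sigma .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:gains}
The gain laws $K_P(\Sigma)$ and $K_D(\Sigma)$ are continuous, symmetric and positive definite for $0\preceq\Sigma\preceq\bar\sigma I$.
\end{assumption}

Assumption~\ref{as:error} says that $|v\T w|\le\beta\sqrt{v\T\Sigma v}$ for all $v$, that is, $w$ lies in the confidence ellipsoid. For a GP with finitely many features, this holds at all inputs with probability at least $1-\delta$ if $\beta^2$ is the corresponding $\chi^2$-quantile. It implies $\|w\|\le\Delta:=\beta\sqrt{\bar\sigma}$.

Assumption~\ref{as:gains} is in force throughout. It covers the law proposed in \cite[(17)]{source},
\begin{equation}\label{eq:law}
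K(\Sigma)=K_1-K_1\left[K_3(K_2+\Sigma)K_3+K_1\right]^{-1}K_1,\qquad K_1,K_2,K_3\succ0 .
\end{equation}
For $K_i=k_iI$, these are exactly the laws $K(\Sigma)=k(\Sigma)$ with
\begin{equation}\label{eq:scalarlaw}
k(\sigma)=k_0+\frac{c\,\sigma}{\sigma+h},\qquad k_0,c,h>0,
\end{equation}
where $k_1=k_0+c$, $k_2=hk_0/k_1$ and $k_3^2=k_1^2/(ch)$. The functions \eqref{eq:scalarlaw} are increasing and concave.

For a reference $q_d$ and the error $e=q-q_d$, the controller of \cite{source} can be written as
\begin{align}
\tau&=\hat M\ddot q_d+\hat C\dot q_d+\hat g(q)+\hat D(\dot q)\dot q-f-K_P(\Sigma)e-K_D(\Sigma)\dot e,\label{eq:controller}\\
f&=\hat g(e)+\hat D(\dot e)\dot e+\frac{(e\T\hat g(q))_+}{\|e\|^2}\,e+\frac{(\dot e\T\hat D(\dot q)\dot q)_+}{\|\dot e\|^2}\,\dot e .\notag
\end{align}
We call the posterior mean a \emph{free mass} if $\hat M$ is a constant matrix $M\succ0$ and $\hat C,\hat g,\hat D$ vanish. Then $f=0$, and the closed loop is exactly
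\begin{equation}\label{eq:loop}
M\ddot e+K_D(\Sigma)\dot e+K_P(\Sigma)e=w .
\end{equation}
Its state is $x=(e,\dot e)$. A \emph{scenario} is a measurable pair $(\Sigma(t),w(t))$, $t\ge0$, that satisfies \eqref{eq:admissible}.

\subsection{Problem Statement}

Compliance is specified by a continuous \emph{budget} $p\colon[0,\bar\sigma]\to(0,\infty)$. The law $K_P$ \emph{respects} $p$ if
\begin{equation}\label{eq:budget}
v\T K_P(\Sigma)v\le p(\sigma)\quad\text{whenever}\quad\Sigma v=\sigma v,\ \|v\|=1 .
\end{equation}
It need not commute with $\Sigma$, and no budget is placed on the damping.

\begin{objective}
The \emph{radius} $\varrho$ is the supremum of $\limsup_{t\to\infty}\|e(t)\|$ over all scenarios and all solutions of \eqref{eq:loop}. Find the smallest radius of gain laws that respect a given budget.
\end{objective}

\begin{objective}
The \emph{rate} $\alpha_*$ is the supremum of all $\alpha\in\R$ for which there is a constant $c_0$ such that $\|x(t)\|\le c_0\exp(-\alpha t)\|x(0)\|$ in all scenarios with $w=0$. Compute the rate, and decide which gain laws make it positive.
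\end{objective}

\section{Worst Cases Generated by Lagrangian GPs}\label{sec:gp}

\subsection{Background: Finite-Rank L-GPs}

An L-GP places a GP prior on the Lagrangian and obtains the torque by applying the Euler--Lagrange operator \cite{lgp}. We only need a known constant inertia, no friction, and an uncertain potential:
\begin{equation}\label{eq:prior}
L=\tfrac12\dot q\T M\dot q-\sum_j\theta_j\phi_j(q),\qquad\theta\sim\mathcal N(0,I).
\end{equation}
The torque is $M\ddot q+J(q)\theta$, where $J$ has the columns $\nabla\phi_j$. Training data at points with $J=0$ carry no information about $\theta$. For such data, the posterior mean is a free mass, and
\[
\Sigma=J(q)J(q)\T,\qquad w=-J(q)\theta .
\]
If the true parameter satisfies $\|\theta\|\le\beta$, then $ww\T\preceq\beta^2\Sigma$ holds everywhere.

\subsection{Realization of Periodic Scenarios}

In an actual closed loop, $\Sigma$ and $w$ depend on the state, and $w$ must come from a physical system. The next lemma shows that these constraints do not remove our worst cases. By a \emph{realization} we mean a smooth frictionless plant \eqref{eq:plant} with constant inertia $M$, an L-GP as above with $N+1$ features, and a reference of constant velocity, all under the controller \eqref{eq:controller}.

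\begin{lemma}\label{le:realization}
Let $N\ge2$, and consider \eqref{eq:loop} in a periodic scenario.
\begin{enumerate}
\item[(a)] Suppose that $1$ is not a Floquet multiplier and that the periodic solution satisfies $\min_t\|e(t)\|>\varrho_0$. Then some realization has a periodic error trajectory with $\min_t\|e(t)\|>\varrho_0$, along which Assumption~\ref{as:error} holds.
\item[(b)] Suppose that $w=0$. Then there are realizations with zero model error that satisfy Assumption~\ref{as:error} near $x=0$, and whose linearizations at $x=0$ have Floquet multipliers arbitrarily close to those of the scenario. If the scenario is Floquet unstable, then for any ball around $x=0$ there is such a realization in which Assumption~\ref{as:error} holds on the ball and errors starting arbitrarily close to zero leave it.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:realization}.
\end{proof}

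We can therefore work with \eqref{eq:loop} from now on.

\section{Limits of Gain Adaptation}\label{sec:limits}

\subsection{Optimal Convergence Radius}

A static force balance along an axis with variance $\sigma$ suggests the error $\beta\sqrt\sigma/p(\sigma)$. The first theorem shows that this is the right answer for one joint, whereas two joints already replace $p$ by its convex envelope. Define
\begin{equation}\label{eq:rhostar}
\varrho_*=\max_{0\le\sigma\le\bar\sigma}\frac{\beta\sqrt\sigma}{\breve p(\sigma)} .
\end{equation}
Let $\sigma_*>0$ be a maximizer, and put $k_*=\breve p(\sigma_*)$.

\begin{theorem}[Optimal radius]\label{th:radius}
Let $N\ge2$, and let $p$ be a budget.
\begin{enumerate}
\item[(a)] For every $M\succ0$, every $K_D$, and every $K_P$ that respects $p$, we have $\varrho\ge\varrho_*$. For each $\varrho_0<\varrho_*$, some periodic scenario satisfies the hypotheses of Lemma~\ref{le:realization}(a).
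\item[(b)] For $M=mI$ and any $\lambda>0$, the gains
\begin{equation}\label{eq:optimal}
K_P=p(\Sigma),\qquad K_D=\lambda mI+p(\Sigma)/\lambda
\end{equation}
achieve $\varrho=\varrho_*$.
\item[(c)] Consider a general plant \eqref{eq:plant} and a model with $0\prec\underline mI\preceq\hat M(q)\preceq\bar mI$. For $0<\lambda\le\sqrt{k_*/\bar m}$, apply
\begin{equation}\label{eq:general}
\tau=\hat M(\ddot q_d-\lambda\dot e)+\hat C(\dot q_d-\lambda e)+\hat g(q)+\hat D(\dot q)\dot q-p(\Sigma)(e+\dot e/\lambda).
\end{equation}
Every solution on $[0,\infty)$ along which Assumption~\ref{as:error} holds satisfies
\begin{equation}\label{eq:generalbound}
\limsup_{t\to\infty}\|e(t)\|\le\frac{\varrho_*}{\sqrt{1-\lambda^2(\bar m-\underline m)/k_*}} .
\end{equation}
\end{enumerate}
In (b) and (c), $e$ approaches the respective ball exponentially. For $N=1$, the smallest radius is $\max_\sigma\beta\sqrt\sigma/p(\sigma)$.
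\end{theorem}

\begin{remark}
The bound \eqref{eq:generalbound} tends to $\varrho_*$ as $\lambda\to0$, at the price of slower convergence. The proof of (b) also gives $\limsup\|\dot e\|\le2\lambda\varrho_*$. For isotropic inertia, $\varrho_*$ is therefore also the infimal radius in the norm $\|(e,\dot e)\|$ used in \cite{source}.
\end{remark}

Both upper bounds rest on the following inequality.

\begin{lemma}\label{le:power}
If $(\Sigma,w)$ satisfies \eqref{eq:admissible}, then
\begin{equation}\label{eq:power}
2y\T\big(w-p(\Sigma)y\big)\le-k_*\big(\|y\|^2-\varrho_*^2\big)\qquad\text{for all }y\in\R^N .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rhostar}, $\breve p(\sigma)\ge k_*\sqrt{\sigma/\sigma_*}$, with equality at $\sigma_*$. For $0<t\le1$ and $\sigma_t=\sigma_*+t(\sigma-\sigma_*)$, convexity gives
\[
\breve p(\sigma)-k_*\ge\frac{\breve p(\sigma_t)-k_*}{t}\ge k_*\frac{\sqrt{\sigma_t/\sigma_*}-1}{t}.
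\]
Letting $t\to0$ yields $2p(\sigma)\ge2\breve p(\sigma)\ge k_*(1+\sigma/\sigma_*)$. Hence $2p(\Sigma)\succeq k_*(I+\Sigma/\sigma_*)$. Moreover,
\[
2y\T w\le2\beta\sqrt{y\T\Sigma y}\le\frac{k_*}{\sigma_*}\,y\T\Sigma y+\frac{\beta^2\sigma_*}{k_*},
\]
and the last term equals $k_*\varrho_*^2$. Combining the two inequalities proves \eqref{eq:power}.
\end{proof}

For the lower bound, we tilt the ellipsoid alternately to both sides of a suitable direction.

\begin{proof}[Proof of Theorem~\ref{th:radius}]
(a) Each point on the graph of $\breve p$ is a convex combination of two points on the graph of $p$. Thus there are $\sigma_1,\sigma_2\in[0,\bar\sigma]$ and $c=\cos\varphi$, $s=\sin\varphi$ with
\[
\sigma_*=c^2\sigma_1+s^2\sigma_2,\qquad k_*=c^2p(\sigma_1)+s^2p(\sigma_2).
\]
Let $u_\psi=(\cos\psi,\sin\psi,0,\dots,0)\T$, $v_\psi=u_{\psi+\pi/2}$ and $\Sigma_\psi=\sigma_1u_\psi u_\psi\T+\sigma_2v_\psi v_\psi\T$. Consider
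\[
F(\psi)=\tfrac12\,u_\psi\T\big[K_P(\Sigma_{\psi+\varphi})+K_P(\Sigma_{\psi-\varphi})\big]u_\psi .
\]
We integrate over a full turn and shift the angle in each summand. Since $u_{\psi\pm\varphi}=cu_\psi\pm sv_\psi$, the mixed terms cancel, and \eqref{eq:budget} gives
\[
\int_0^{2\pi}F(\psi)\,d\psi=\int_0^{2\pi}\big[c^2u_\psi\T K_P(\Sigma_\psi)u_\psi+s^2v_\psi\T K_P(\Sigma_\psi)v_\psi\big]\,d\psi\le2\pi k_* .
\]
Fix $\psi$ with $F(\psi)\le k_*$, and write $u=u_\psi$, $v=v_\psi$ and $\Sigma_\pm=\Sigma_{\psi\pm\varphi}$. A direct calculation gives
\[
\Sigma_\pm u=\sigma_*u\pm(\sigma_1-\sigma_2)cs\,v .
\]
Set $w_\pm=\beta\Sigma_\pm u/\sqrt{\sigma_*}$. Because $u\T\Sigma_\pm u=\sigma_*$, the Cauchy--Schwarz inequality shows that both pairs $(\Sigma_\pm,w_\pm)$ satisfy \eqref{eq:admissible}. Their mean force is $\bar w=\beta\sqrt{\sigma_*}\,u$. Their mean stiffness $\bar K=[K_P(\Sigma_+)+K_P(\Sigma_-)]/2$ satisfies $u\T\bar Ku\le k_*$. For $\bar e=\bar K^{-1}\bar w$, we obtain
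\begin{equation}\label{eq:meanerror}
\|\bar e\|\ge\beta\sqrt{\sigma_*}\;u\T\bar K^{-1}u\ge\frac{\beta\sqrt{\sigma_*}}{u\T\bar Ku}\ge\varrho_* .
\end{equation}

Now alternate between the two pairs, each for time $T/2$. Let $\dot x=\bar Ax+\bar b$ be the mean of the two state equations. The matrix $\bar A$ is invertible because $\bar K\succ0$, and the equilibrium is $(\bar e,0)$. The period map of the switched system is
\[
x\mapsto\big(I+T\bar A+O(T^2)\big)x+T\bar b+O(T^2).
\]
For small $T$, its linear part does not have the eigenvalue $1$, and its fixed point is $(\bar e,0)+O(T)$. The periodic solution moves by $O(T)$ during a period. Letting $T\to0$ and using \eqref{eq:meanerror} proves (a).

(b) The law $p(\Sigma)$ respects $p$. With $y=e+\dot e/\lambda$, the loop becomes
\begin{equation}\label{eq:cascade}
\lambda m\dot y=w-p(\Sigma)y,\qquad\dot e=\lambda(y-e).
\end{equation}
Write $Y=\|y\|^2$ and $E=\|e\|^2$. Lemma~\ref{le:power} gives $\lambda m\dot Y\le-k_*(Y-\varrho_*^2)$, and the second equation gives
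\begin{equation}\label{eq:filter}
\dot E\le\lambda(Y-E).
\end{equation}
Hence $Y$ and $E$ are at most $\varrho_*^2$ plus exponentially decaying terms. Together with (a), this proves (b).

(c) The closed loop is $\lambda(\hat M\dot y+\hat Cy)=w-p(\Sigma)y$, and \eqref{eq:filter} still holds. Let $\mu=(k_*-\lambda^2\bar m)/\lambda\ge0$ and $W=\lambda y\T\hat My+\mu E$. Skew-symmetry of $\dot{\hat M}-2\hat C$, Lemma~\ref{le:power} and \eqref{eq:filter} yield
\[
\dot W\le-k_*(Y-\varrho_*^2)+\mu\lambda(Y-E)=k_*\varrho_*^2-\lambda(\lambda\bar mY+\mu E)\le k_*\varrho_*^2-\lambda W .
\]
Using \eqref{eq:filter} once more, we get
\[
\underline m\dot E+(\lambda\underline m+\mu)E\le\lambda\underline mY+\mu E\le W .
\]
Up to exponentially decaying terms, therefore, $W\le k_*\varrho_*^2/\lambda$ and $E\le k_*\varrho_*^2/(\lambda^2\underline m+\lambda\mu)$. This is \eqref{eq:generalbound}.

Finally, let $N=1$. The constant scenarios $(\sigma,\beta\sqrt\sigma)$ give the lower bound. Under \eqref{eq:optimal}, we have $\lambda m\dot y=-p(\sigma)[y-w/p(\sigma)]$. Thus $|y|$, and then $|e|$, is ultimately at most $\max_\sigma\beta\sqrt\sigma/p(\sigma)$.
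\end{proof}

For concave budgets such as \eqref{eq:scalarlaw}, only the two end values matter.

\begin{corollary}\label{co:mean}
Let $N\ge2$, $p(0)=\underline k$ and $p(\bar\sigma)=\bar k$. Then
\begin{equation}\label{eq:geomean}
\varrho_*\ge\begin{cases}\Delta/\bar k,&\bar k\le2\underline k,\\[2pt]\dfrac{\Delta}{2\sqrt{\underline k(\bar k-\underline k)}},&\bar k\ge2\underline k,\end{cases}
\end{equation}
with equality if $p$ is concave. In particular, a radius $\varrho\le\Delta/(2\underline k)$ requires
\begin{equation}\label{eq:quadratic}
\bar k\ge\underline k+\frac{\beta^2\bar\sigma}{4\underline k\varrho^2}.
\end{equation}
\end{corollary}

\begin{proof}
The envelope lies below the chord between the end values, and it equals the chord if $p$ is concave. Maximizing $\Delta\sqrt t/(\underline k+t(\bar k-\underline k))$ over $t\in[0,1]$ gives \eqref{eq:geomean}. If $\varrho\le\Delta/(2\underline k)$, then \eqref{eq:geomean} forces $\bar k\ge2\underline k$, and rearranging its second case gives \eqref{eq:quadratic}.
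\end{proof}

\subsection{Exact Exponential Rate}

In this subsection, $M=mI$, $K_P=p(\Sigma)$ and $K_D=d(\Sigma)$ for continuous positive functions $p,d$ on $[0,\bar\sigma]$. Define
\[
A_\sigma=\begin{bmatrix}0&1\\-p(\sigma)/m&-d(\sigma)/m\end{bmatrix},\qquad P=\begin{bmatrix}\kappa&\varepsilon m\\\varepsilon m&m\end{bmatrix}.
\]
The matrix $P\otimes I$ is the metric of \cite[Lemma~2 and Corollary~1]{source} with design stiffness $\kappa I$. Every positive definite $2\times2$ matrix is a positive multiple of such a $P$. The best rate that these metrics can certify is
\begin{equation}\label{eq:certified}
\alpha_Q=\sup\big\{\alpha:\ \exists P\succ0\text{ with }A_\sigma\T P+PA_\sigma\preceq-2\alpha P\text{ for all }\sigma\big\}.
\end{equation}
This number is finite. Indeed, $P=I$ is feasible for some $\alpha$, and every eigenvalue of every $A_\sigma$ has real part at most $-\alpha_Q$.

\begin{theorem}[Exact rate]\label{th:rate}
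Let $M=mI$, $K_P=p(\Sigma)$ and $K_D=d(\Sigma)$.
\begin{enumerate}
\item[(a)] For all $N$, we have $\alpha_*\ge\alpha_Q$. For $N\ge3$, equality holds. Moreover, there are then a skew-symmetric $\Omega$ and a diagonal $\Sigma_0$ such that the scenario
\begin{equation}\label{eq:spin}
\Sigma(t)=\exp(t\Omega)\,\Sigma_0\exp(-t\Omega),\qquad w=0,
\end{equation}
is periodic and has a nonzero solution with $\|x(t)\|=\exp(-\alpha_Qt)\|x(0)\|$.
\item[(b)] We have $\alpha_Q>0$ if and only if there is an $\varepsilon$ with $0<\varepsilon m<\min d$ such that $r(\sigma)=\varepsilon(d(\sigma)-\varepsilon m)$ satisfies
\begin{equation}\label{eq:criterion}
\max_\sigma\big|\sqrt{p(\sigma)}-\sqrt{r(\sigma)}\big|<\min_\sigma\big(\sqrt{p(\sigma)}+\sqrt{r(\sigma)}\big).
\end{equation}
\item[(c)] There are $m$ and nondecreasing $p,d$ for which $\alpha_*>\alpha_Q=0$ when $N\le2$.
\end{enumerate}
\end{theorem}

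The proof starts from a dual certificate for \eqref{eq:certified}. The following lemma is a version of the duality in \cite{kamenetskiy}, and its three terms correspond to the triples in \cite{shorten}. The new step is to turn this certificate into an exact motion of three joints.

\begin{lemma}\label{le:dual}
Let $B_\sigma=A_\sigma+\alpha_QI$ and $G(\sigma,\xi)=B_\sigma\xi\xi\T+\xi\xi\T B_\sigma\T$. There are $\sigma_1,\sigma_2,\sigma_3\in[0,\bar\sigma]$ and $\xi_1,\xi_2,\xi_3\in\R^2$, not all zero, with $\sum_jG(\sigma_j,\xi_j)=0$.
\end{lemma}

\begin{proof}
The set $\mathcal G=\{G(\sigma,\xi):0\le\sigma\le\bar\sigma,\ \|\xi\|=1\}$ is compact in the three-dimensional space of symmetric $2\times2$ matrices. Suppose that $0$ is not in its convex hull. Separation gives a symmetric $P$ with $B_\sigma\T P+PB_\sigma\prec0$ for all $\sigma$. For small $\nu>0$, the same inequality holds for $B_\sigma\pm\nu I$. Since $B_\sigma-\nu I$ is Hurwitz, Lyapunov's theorem gives $P\succ0$. The inequality for $B_\sigma+\nu I$ then contradicts \eqref{eq:certified}. Hence $0$ is a convex combination of points of $\mathcal G$.

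Next, take matrices of trace one that certify rates tending to $\alpha_Q$. A limit point $P_\infty\ne0$ satisfies $\tr(P_\infty G)\le0$ on $\mathcal G$. All points with positive weight in the convex combination must therefore lie in the plane $\tr(P_\infty G)=0$. By Carath\'eodory's theorem in this plane, three points suffice. We absorb their weights into the vectors $\xi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(a) Arrange the state as $X=[e\ \ \dot e]\in\R^{N\times2}$. At a given time, write $\Sigma=U\diag(\sigma_j)U\T$ with orthogonal $U$. For $w=0$, equation \eqref{eq:loop} is equivalent to the rule
\begin{equation}\label{eq:rows}
\text{if $U\T X$ has the rows $\zeta_j\T$, then $U\T\dot X$ has the rows $(A_{\sigma_j}\zeta_j)\T$.}
\end{equation}
If $P$ certifies $\alpha$, then $V=\tr(XPX\T)$ satisfies $\dot V=2\sum_j\zeta_j\T PA_{\sigma_j}\zeta_j\le-2\alpha V$. This proves $\alpha_*\ge\alpha_Q$.

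For the converse, it suffices to treat $N=3$, since further joints can rest at zero with zero variance. Take $\sigma_j,\xi_j$ from Lemma~\ref{le:dual}. Let $X_0,Y_0\in\R^{3\times2}$ have the rows $\xi_j\T$ and $(B_{\sigma_j}\xi_j)\T$, respectively. The lemma says that
\begin{equation}\label{eq:skew}
X_0\T Y_0+Y_0\T X_0=0 .
\end{equation}
We claim that $Y_0=\Omega X_0$ for a skew-symmetric $\Omega$.

If $X_0$ has rank two, let $X_0^+=(X_0\T X_0)^{-1}X_0\T$ and
\[
\Omega=Y_0X_0^+-(Y_0X_0^+)\T-(X_0^+)\T X_0\T Y_0X_0^+ .
\]
By \eqref{eq:skew}, this matrix is skew-symmetric and satisfies $\Omega X_0=Y_0$.

If $X_0$ has rank one, write $\xi_j=c_j\xi$ with $\xi\ne0$, and let $\zeta=\sum_jc_j^2B_{\sigma_j}\xi$. Then \eqref{eq:skew} reads $\zeta\xi\T+\xi\zeta\T=0$, so $\zeta=0$. All $B_\sigma$ have the first row $(\alpha_Q,1)$, so we may scale $\xi$ to $(1,-\alpha_Q)\T$. For this vector, $B_\sigma\xi=(0,-\det B_\sigma)\T$. The eigenvalues of $B_\sigma$ have nonpositive real parts, whence $\det B_\sigma\ge0$. Thus every term in $\sum_jc_j^2\det B_{\sigma_j}=0$ vanishes. This gives $Y_0=0$, and $\Omega=0$ proves the claim.

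Now set $\Sigma_0=\diag(\sigma_1,\sigma_2,\sigma_3)$, $U(t)=\exp(t\Omega)$ and $X(t)=\exp(-\alpha_Qt)U(t)X_0$. Then
\[
U\T X=\exp(-\alpha_Qt)X_0,\qquad U\T\dot X=\exp(-\alpha_Qt)(Y_0-\alpha_QX_0),
\]
which is \eqref{eq:rows}. Hence $X(t)$ is a solution in the scenario \eqref{eq:spin}, and its norm is as stated. A uniform rotation of $\R^3$ is periodic. This proves (a).

(b) For $\xi=(\xi^{(1)},\xi^{(2)})\T$, we compute
\begin{equation}\label{eq:form}
-\xi\T PA_\sigma\xi=\varepsilon p\,(\xi^{(1)})^2+(p+\varepsilon d-\kappa)\,\xi^{(1)}\xi^{(2)}+(d-\varepsilon m)(\xi^{(2)})^2 .
\end{equation}
This form is positive definite if and only if $0<\varepsilon m<d$ and $|p+\varepsilon d-\kappa|<2\sqrt{pr}$. The last inequality is equivalent to
\begin{equation}\label{eq:interval}
(\sqrt p-\sqrt r)^2<\kappa-\varepsilon^2m<(\sqrt p+\sqrt r)^2,
\end{equation}
and it implies $P\succ0$. One $\kappa$ satisfies \eqref{eq:interval} for all $\sigma$ exactly when \eqref{eq:criterion} holds. By compactness, positive definiteness of \eqref{eq:form} for all $\sigma$ is equivalent to $P$ certifying a positive rate.

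(c) An explicit example is given in Appendix~\ref{ap:two}.
\end{proof}

One may hope that enough damping always restores stability. Theorem~\ref{th:rate} decides this question. For nondecreasing $p,d$, define
\[
a(\sigma)=\sqrt{\frac{p(\sigma)}{p(0)}},\qquad b(\sigma)=\sqrt{\frac{d(\sigma)}{d(0)}},\qquad\Gamma=\max_\sigma\frac{a-1}{b+1}\cdot\max_\sigma\frac{b-1}{a+1}.
\]
The number $\Gamma$ does not change if $p$ and $d$ are scaled separately.

\begin{corollary}[Sharp gain ratio]\label{co:ratio}
In the setting of Theorem~\ref{th:rate}, let $p,d$ be nondecreasing.
\begin{enumerate}
\item[(a)] If $\Gamma<1$, the pair $(p,\gamma d)$ has $\alpha_*>0$ for all sufficiently large $\gamma$ and all $N$.
\item[(b)] If $\Gamma>1$ and $N\ge3$, the pair $(\gamma_Pp,\gamma_Dd)$ has $\alpha_*<0$ for all $m,\gamma_P,\gamma_D>0$.
\item[(c)] If both $p(\bar\sigma)/p(0)$ and $d(\bar\sigma)/d(0)$ are below $9+4\sqrt5\approx17.94$, then $\Gamma<1$. For every $R>9+4\sqrt5$, there are two laws \eqref{eq:scalarlaw} with ratios below $R$ and $\Gamma>1$.
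\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\Gamma<1$, there is a $t>0$ with $a-1<t(b+1)$ and $t(b-1)<a+1$ for all $\sigma$. Equivalently,
\[
\max_\sigma|a-tb|<1+t=\min_\sigma(a+tb).
\]
For the damping $\gamma d$, choose $\varepsilon=t^2p(0)/(\gamma d(0))$. Then $r\to t^2p(0)b^2$ uniformly as $\gamma\to\infty$, so \eqref{eq:criterion} holds for large $\gamma$.

(b) We first show that \eqref{eq:criterion} implies $\Gamma<1$. Let $t=\sqrt{\varepsilon d(0)/p(0)}$, and evaluate the right side of \eqref{eq:criterion} at $0$. Using $r\le\varepsilon d$ in the first line and concavity of the square root in the second, we get
\begin{align*}
\sqrt{p(\sigma)}-\sqrt{p(0)}&<\sqrt{r(\sigma)}+\sqrt{r(0)}\le\sqrt{\varepsilon d(\sigma)}+\sqrt{\varepsilon d(0)},\\
\sqrt{p(\sigma)}+\sqrt{p(0)}&>\sqrt{r(\sigma)}-\sqrt{r(0)}\ge\sqrt{\varepsilon d(\sigma)}-\sqrt{\varepsilon d(0)} .
\end{align*}
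Thus $a-1<t(b+1)$ and $t(b-1)<a+1$, which gives $\Gamma<1$.

By scale invariance of $\Gamma$, we may take $\gamma_P=\gamma_D=1$. Suppose that $\alpha_*\ge0$. For $\nu>0$, the function $\exp(-\nu t)e(t)$ solves \eqref{eq:loop} with the nondecreasing laws $p+\nu d+m\nu^2$ and $d+2m\nu$. These laws have a positive rate, so Theorem~\ref{th:rate} shows that they have $\Gamma<1$. Letting $\nu\to0$ contradicts $\Gamma>1$.

(c) Let $1\le a,b\le S$. For $\sigma\le\sigma'$, monotonicity gives
\[
\frac{a(\sigma)-1}{a(\sigma')+1}\cdot\frac{b(\sigma')-1}{b(\sigma)+1}\le\frac{S-1}{S+1}\cdot\frac{S-1}{2}.
\]
For $\sigma\ge\sigma'$, the same bound holds with the two factors exchanged. Hence $\Gamma\le(S-1)^2/(2S+2)$. This expression is below one for $S<2+\sqrt5$ and above one for $S>2+\sqrt5$, and $(2+\sqrt5)^2=9+4\sqrt5$. For sharpness, take $S=\sqrt R$ and
\begin{equation}\label{eq:sharp}
p(\sigma)=1+\frac{(R-1)\sigma}{\sigma+h^3},\qquad d(\sigma)=1+\frac{(R-1)\sigma}{\sigma+h}.
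\end{equation}
As $h\to0$, the values $a(h^2)$, $a(\bar\sigma)$ and $b(\bar\sigma)$ tend to $S$, while $b(h^2)\to1$. Therefore $\Gamma\to(S-1)^2/(2S+2)>1$.
\end{proof}

\begin{remark}\label{re:diagonal}
The instability at large damping is caused by the turning axes. If $\Sigma(t)$ stays diagonal, as for independent GPs, the loop splits into scalar equations. These are stable whenever $(\min d)^2\ge4m\max p$, whatever the gain ratios. To see this, let $\lambda=\min d/(2m)$, $r=\lambda(d-\lambda m)\ge p$ and $y=e+\dot e/\lambda$. Then $\dot e=\lambda(y-e)$ and $\lambda m\dot y=-ry+(r-p)e$, so $\max\{|e|,(1+\nu)|y|\}$ decays exponentially for small $\nu>0$.
\end{remark}

\subsection{Coupling of Stiffness and Damping}

The optimal gains \eqref{eq:optimal} adapt stiffness and damping in a fixed proportion. We now show that strong adaptation leaves no other choice within the family \eqref{eq:law}. This holds already for two joints and for any constant inertia. We call $\tilde K(\Sigma)=K(\Sigma)-K(0)$ the \emph{increment} of a law.

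\begin{theorem}[Proportional increments]\label{th:coupling}
Let $N\ge2$ and $M,P_0,D_0\succ0$. Let $\tilde K_P,\tilde K_D$ be the increments of two laws \eqref{eq:law} with arbitrary positive definite parameters. For $\gamma\ge0$, use the gains
\[
K_P=P_0+\gamma\tilde K_P,\qquad K_D=D_0+\gamma\tilde K_D .
\]
\begin{enumerate}
\item[(a)] If $\tilde K_P=\lambda\tilde K_D$, $D_0=\lambda M+P_0/\lambda$ and $P_0\succeq\mu M$ with $\lambda,\mu>0$, then $\alpha_*\ge\min\{\lambda,\mu/\lambda\}$ for all $\gamma$.
\item[(b)] If $\tilde K_P$ is not a constant multiple of $\tilde K_D$, then for every sufficiently large $\gamma$ some periodic scenario with $w=0$ is Floquet unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) With $y=e+\dot e/\lambda$, the loop is $\lambda M\dot y=-K_Py$, $\dot e=\lambda(y-e)$. Since $K_P\succeq\mu M$, the quantity $y\T My$ decays with rate at least $2\mu/\lambda$, and the claim follows.

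(b) With $H=K_2+K_3^{-1}K_1K_3^{-1}$ and $L=K_1K_3^{-1}H^{-1}$, the increment of \eqref{eq:law} is
\begin{equation}\label{eq:increment}
\tilde K(\Sigma)=LH\big[H^{-1}-(H+\Sigma)^{-1}\big]HL\T .
\end{equation}
Passing to the coordinates $M^{1/2}e$ replaces $L$ by $M^{-1/2}L$, so we may assume $M=I$. For $0<\|z\|^2\le\bar\sigma$, the Sherman--Morrison formula gives
\[
\tilde K_P(zz\T)=aa\T,\quad\tilde K_D(zz\T)=bb\T,\qquad a=\frac{L_Pz}{\sqrt{1+z\T H_P^{-1}z}},\quad b=\frac{L_Dz}{\sqrt{1+z\T H_D^{-1}z}} .
\]

We combine two kinds of intervals and write $v=\dot e$. Holding $\Sigma=0$ for time $t$ gives a transition matrix $\Phi(t)$ that is independent of $\gamma$. Its upper right block is $\Phi_{12}(t)=tI+O(t^2)$. Holding $\Sigma=zz\T$ for time $s/\gamma$ gives a transition matrix that converges, as $\gamma\to\infty$, to the time-$s$ map $\Pi(z,s)$ of
\[
e'=0,\qquad v'=-aa\T e-bb\T v .
\]
Let $\mathcal T$ be the closure of the set of finite products of the matrices $\Phi(t)$ and $\Pi(z,s)$. It is closed under multiplication. It suffices to show that the trace is unbounded on $\mathcal T$. In that case, some finite product has a trace of modulus greater than $2N$. The same is true of the corresponding transition matrix for all large $\gamma$, and periodic repetition is Floquet unstable.

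Write $E(\xi,\zeta)$ for the map $(e,v)\mapsto(0,\xi\zeta\T e)$. We distinguish two cases.

\emph{Case 1: $a$ and $b$ are not parallel for some $z$.} Let $a_\perp\ne0$ be the component of $a$ orthogonal to $b$. The component of $v$ along $b$ stays bounded as $s\to\infty$, and the remaining component has the derivative $-a_\perp a\T e$. Thus $\Pi(z,s)/s\to-E(a_\perp,a)$, and
\[
s^{-1}\tr\big(\Phi(t)\Pi(z,s)\big)\to-a\T\Phi_{12}(t)a_\perp=-t\|a_\perp\|^2+O(t^2).
\]
The limit is nonzero for small $t>0$.

\emph{Case 2: $a$ and $b$ are always parallel.} Every nonzero vector is then an eigenvector of $L_D^{-1}L_P$. Hence $L_P=cL_D$ with $c\ne0$, and
\[
aa\T=\lambda(z)\,bb\T,\qquad\lambda(z)=c^2\,\frac{1+z\T H_D^{-1}z}{1+z\T H_P^{-1}z}.
\]
The increments are not proportional, so \eqref{eq:increment} gives $H_P\ne H_D$. Consequently, there is a nonempty open set $\mathcal U$ of unit vectors $u$ such that $\lambda$ is strictly monotone along the ray through $L_D^{-1}u$. As $s\to\infty$, the map $\Pi(z,s)$ converges to the map that fixes $e$ and projects $v$ orthogonally onto the hyperplane $b\T(v+\lambda(z)e)=0$.

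Fix $u\in\mathcal U$ and a unit vector $n\perp u$. For small $\varphi>0$, let $z_1,z_2$ be the positive multiples of $L_D^{-1}u$ and $L_D^{-1}(u\cos\varphi+n\sin\varphi)$ with norms $\sqrt{\bar\sigma}/2$ and $\sqrt{\bar\sigma}$. Put $\lambda_i=\lambda(z_i)$. Then $\lambda_1-\lambda_2\to\delta\ne0$ as $\varphi\to0$. Alternating projections onto two nonparallel hyperplanes converge to the projection onto their intersection. We thus obtain a map $\Pi_\varphi\in\mathcal T$ that fixes $e$, fixes the components of $v$ orthogonal to $u$ and $n$, and sets
\[
u\T v=-\lambda_1u\T e,\qquad n\T v=(\lambda_1-\lambda_2)\cot\varphi\;u\T e-\lambda_2n\T e .
\]
Therefore $\tan\varphi\,\Pi_\varphi\to\delta E(n,u)$.

Rotate $(u,n)$ within its plane by a small angle $\vartheta\ne0$, so that the new pair $(u',n')$ still has $u'\in\mathcal U$. The same construction gives $\Pi'_\varphi\in\mathcal T$ and $\delta'\ne0$. As $\varphi\to0$,
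\[
\tan^2\varphi\;\tr\big(\Phi(t)\Pi_\varphi\Phi(t)\Pi'_\varphi\big)\to\delta\delta'\,\big(u\T\Phi_{12}n'\big)\big((u')\T\Phi_{12}n\big)=-\delta\delta't^2\sin^2\vartheta+O(t^3).
\]
The limit is nonzero for small $t>0$, so the trace is again unbounded.
\end{proof}

\subsection{Design Interpretations}

Corollary~\ref{co:mean} shows how far the radius in \cite{source} can be improved on a free mass. A certificate that uses only the lower stiffness bound must also cover constant gains, so it cannot go below $\Delta/\underline k$. For isotropic inertia and $\bar k\ge2\underline k$, the confidence ellipsoid improves this to $\Delta/(2\sqrt{\underline k(\bar k-\underline k)})$. No law within the same budget does better. The law \eqref{eq:scalarlaw} attains this value with the damping \eqref{eq:optimal}, which is again of the form \eqref{eq:scalarlaw}. The affine law with the same end values also attains it and is softer at every intermediate variance. By \eqref{eq:quadratic}, keeping a fixed radius with a fixed $\underline k$ requires a stiffness that grows like the variance. For one joint, growth like the standard deviation is enough.

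Theorem~\ref{th:rate} supports the choice of metric in \cite{source}. In its setting and for $N\ge3$, no other Lyapunov function can certify a better uniform rate once $\kappa$ and $\varepsilon$ are optimized. The parameters must, however, depend on the whole gain curves. The parameter inequalities \cite[(24)]{source} involve the gains only through their lower bounds and can be met for any positive gains. By Corollary~\ref{co:ratio} and Lemma~\ref{le:realization}(b), they do not ensure stability on their own. The restriction to the region $\mathcal E$ at the end of the proof in \cite{source} is therefore essential.

The simulations in \cite{source} use identical increments for stiffness and damping. Theorem~\ref{th:coupling} shows that strong adaptation requires this choice, up to a factor. For $\tilde K_P=\lambda\tilde K_D\ne0$, the increments contribute $(\dot e+\varepsilon e)\T\tilde K_D(\dot e+\lambda e)$ to the dissipation of the metric. This term is nonnegative for all states only if $\varepsilon=\lambda$. In particular, the range $\varepsilon\ge1$ given in \cite[Sec.~IV-D]{source} for $\lambda=1$ reduces to $\varepsilon=1$.

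\section{Analytical Illustrations}\label{sec:examples}

\subsection{Two Joints: An Alternating Uncertain Direction}

Consider an isotropic planar free mass with the gains \eqref{eq:optimal} and a concave budget from $\underline k=11$ to $\bar k=110$. These values are the floor and the saturation level of the two-link tuning in \cite{source}. Let $u_\pm=(1,\pm\sqrt8)\T/3$, and alternate quickly between the pairs
\[
\Sigma_\pm=\bar\sigma u_\pm u_\pm\T,\qquad w_\pm=\Delta u_\pm .
\]
At every instant, the model error acts along the stiffest axis. Holding either pair fixed would give the error $\Delta/110$. Under alternation, however, the mean force along the first coordinate is $\Delta/3$, and the mean stiffness there is only $11+99/9=22$. The error therefore approaches $\Delta/66$. By Corollary~\ref{co:mean}, no scenario is worse. A tenfold gain range thus improves the constant-gain radius $\Delta/11$ by a factor of exactly six.

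\subsection{Three Joints: Instability at Every Damping Level}

Let $N=3$ and $\bar\sigma=1$, and take the laws \eqref{eq:sharp} with $R=25$ and $h=10^{-2}$. Both belong to the family \eqref{eq:law} and take values in $[1,25)$. We have $a(10^{-4})>4.9$, $b(10^{-4})<1.2$, $a(1)<5$ and $b(1)>4.9$, so that
\[
\Gamma>\frac{3.9}{2.2}\cdot\frac{3.9}{6}>1 .
\]
For every isotropic mass and every separate scaling of the two laws, some spinning covariance \eqref{eq:spin} makes the error grow exponentially, although the model error is zero. By Remark~\ref{re:diagonal}, the pair $(p,\gamma d)$ is stable for all diagonal covariances as soon as $\gamma\ge10\sqrt m$.

\section{Conclusion}\label{sec:conclusion}

For an isotropic free mass with two or more joints, the best radius of covariance-adaptive feedback is determined by the convex envelope of the stiffness budget. The same value is a lower bound for every constant inertia, and a modified feedforward approaches it for general bounded inertia. For isotropic inertia, scalar gain functions and at least three joints, the metric family of \cite{source} gives the exact rate.

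These are worst-case results. They allow fast covariance variations, and the kernels that realize them are constructed for the purpose. A particular kernel or a bound on $\dot\Sigma$ may permit better guarantees. Our upper bounds do not cover active projector terms in \eqref{eq:controller}, and the exact rate for anisotropic inertia remains open.

\appendices

\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{le:realization}}\label{ap:realization}

\emph{Smoothing.} By the Schur complement, the pairs satisfying \eqref{eq:admissible} form a convex set. The pair $(\bar\sigma I/2,0)$ satisfies all inequalities strictly. We mollify the $T$-periodic scenario and take a convex combination with this pair. This gives smooth $T$-periodic scenarios that satisfy \eqref{eq:admissible} strictly and converge boundedly almost everywhere to the given one. The property $w=0$ is preserved. The coefficients of \eqref{eq:loop} converge in $L^1(0,T)$, so the transition matrices converge uniformly on $[0,T]$. In case (a), the periodic solutions converge uniformly as well. We may therefore assume that the scenario is smooth and that \eqref{eq:admissible} is strict.

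\emph{Features.} The matrix
\[
B(t)=\big[\,-w/\beta\quad(\Sigma-ww\T/\beta^2)^{1/2}\,\big]\in\R^{N\times(N+1)}
\]
is smooth and periodic, and $BB\T=\Sigma$. Denote its columns by $b_j(t)$. Since $N\ge2$, we can choose orthogonal unit vectors $n,n'$ with $n\T\int_0^Tw\,dt=0$. Write $q=n'+rn+z$ with $r\in\R$ and $z\perp n$. Let $\chi(z)\ge0$ be smooth, equal to one for $\|z\|\le1/4$, and zero for $\|z\|\ge1/2$. For a constant $c\ge0$, define
\[
\phi_j(q)=\chi(z)\Big[c+\int_0^rn\T b_j(s)\,ds+z\T b_j(r)\Big].
\]
For $\|z\|<1/4$, we have $\nabla\phi_j=b_j(r)+n\,z\T\dot b_j(r)$. Thus $J$ is $T$-periodic in $r$ in this tube, and $J=B(r)$ on the line $z=0$. The features vanish for $\|z\|\ge1/2$. This region contains a neighborhood of the origin, and any training data can be placed in it.

By the choice of $n$, the integral in $\phi_1$ is bounded. Hence $\phi_1\ge0$ for large $c$. If $w=0$, we take $c=0$, so that $\phi_1=0$.

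\emph{Closed loop.} For $\eta>0$, use the features $\phi_j(\eta q)/\eta$ in \eqref{eq:prior} and the reference $q_d(t)=(n'+tn)/\eta$. Let the true parameter be $\theta=(\beta,0,\dots,0)\T$. The true potential is nonnegative and vanishes near the origin, so the plant belongs to the class \eqref{eq:plant}. The closed loop is \eqref{eq:loop} with
\[
\Sigma=JJ\T,\qquad w=-J\theta,\qquad J=J(n'+tn+\eta e).
\]
For $e$ in a bounded set and small $\eta$, these coefficients are $T$-periodic in $t$ and satisfy \eqref{eq:admissible}. As $\eta\to0$, they converge uniformly to the scenario.

(a) The state equation differs from that of the scenario by a continuous periodic term $\rho_\eta(t,x)$, which tends to zero uniformly for bounded $x$. Since $1$ is not a multiplier, the map $\mathcal R$ from a continuous periodic forcing to the periodic response of the linear system is well defined and compact. Let $x_0$ be the periodic solution of the scenario. For small $\eta$, the map $x\mapsto x_0+\mathcal R\rho_\eta(\cdot,x)$ sends any given closed ball around $x_0$ in the supremum norm into itself. Schauder's fixed point theorem gives a periodic solution in that ball, which proves (a).

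(b) The model error is zero. By continuity of the gains, the state equation is $\dot x=A(t)x+o(\|x\|)$ uniformly in $t$, where $A(t)$ is the system matrix of the smoothed scenario. This proves the first statement. For such an equation, the zero solution is unstable if the periodic linear part is Floquet unstable \cite[Chs.~3 and 13]{coddington}. For $\eta=1$, there is then a ball on which Assumption~\ref{as:error} holds and which is left by solutions starting arbitrarily close to zero. If $e$ solves the loop for $\eta=1$, then $e/\eta$ solves it for general $\eta$. The ball can thus be made as large as desired. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:rate}(c)}\label{ap:two}

Let $m=1$. As $\sigma$ increases, let $(p,d)$ move along the two segments from $(1,5)$ via $(25,5)$ to $(25,65)$. Choose $\varepsilon=1$ and $\kappa=10$, so that $P\succ0$ and $r=d-1$. Condition \eqref{eq:interval} becomes $|\sqrt p-\sqrt r|<3<\sqrt p+\sqrt r$. It holds everywhere except at the three corners. There, the form \eqref{eq:form} is positive semidefinite with a kernel spanned by $\xi_j$. With $G_j=A_{\sigma_j}\xi_j\xi_j\T+\xi_j\xi_j\T A_{\sigma_j}\T$, the values are
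\[
\begin{array}{c|ccc}
j&1&2&3\\\hline
(p,d)&(1,5)&(25,5)&(25,65)\\[2pt]
\xi_j\T&(2,1)&(2,-5)&(8,-5)\\[4pt]
G_j&\begin{bmatrix}4&-13\\-13&-14\end{bmatrix}&\begin{bmatrix}-20&-25\\-25&250\end{bmatrix}&\begin{bmatrix}-80&1025\\1025&-1250\end{bmatrix}
\end{array}
\]
Thus $P$ certifies the rate zero. The identity $125G_1+17G_2+2G_3=0$ shows that no matrix certifies a positive rate. Hence $\alpha_Q=0$. Note also that any two of the $G_j$ are linearly independent.

The matrices $\xi_j\xi_j\T$ form a basis of the symmetric $2\times2$ matrices. Write $Z=\sum_jc_j(Z)\xi_j\xi_j\T$, and define the linear map $\mathcal LZ=\sum_jc_j(Z)G_j$.

Let $N=2$ and $w=0$. Along a solution, put $Z=X\T X$ and $V=\tr(PZ)$, so that $\dot V\le0$. In the notation of \eqref{eq:rows}, $Z=\zeta_1\zeta_1\T+\zeta_2\zeta_2\T$. If $\dot V=0$, each $\zeta_i$ is zero, or it is a multiple of some $\xi_j$ and its gains are at corner $j$. There are only two rows, so $\dot V=0$ implies
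\begin{equation}\label{eq:nodissipation}
\dot Z=\mathcal LZ,\qquad c_1(Z)\,c_2(Z)\,c_3(Z)=0 .
\end{equation}
The quantities $Z,\dot Z,\dot V$ depend continuously on the two variances and the two rows. By compactness, for each $\nu>0$ there is a $C_\nu$ such that
\begin{equation}\label{eq:defect}
\|\dot Z-\mathcal LZ\|+|c_1c_2c_3|\le\nu-C_\nu\dot V\qquad\text{whenever }V\le1 .
\end{equation}

Suppose that $\alpha_*\le0$. For every integer $n\ge1$, the supremum of $V(n)/V(0)$ is then one, because a smaller value could be iterated to give exponential decay. Choose solutions with $V(0)=1$ and $V(n)\ge1-1/n$. Their matrices $Z$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded $Z(t)$ with $\tr(PZ(t))=1$. Integrating \eqref{eq:defect} and letting first $n\to\infty$ and then $\nu\to0$ shows that this limit satisfies \eqref{eq:nodissipation} for all $t\ge0$.

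The limit solves a linear equation with constant coefficients and is therefore analytic. Hence one of the functions $c_j(Z(t))$ vanishes identically. Let $\bar Z$ be a limit point of $T^{-1}\int_0^TZ\,dt$ as $T\to\infty$. Then $\mathcal L\bar Z=0$, and $\bar Z$ has at most two nonzero coordinates. Pairwise independence of the $G_j$ gives $\bar Z=0$, which contradicts $\tr(P\bar Z)=1$. Thus $\alpha_*>0$ for $N=2$. Every one-joint solution embeds in a two-joint solution, so the same holds for $N=1$. \hfill$\square$

\end{document}
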